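# Detection of outliers in the extremes of heavy-tailed data under arbitrary clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study outlier tests for a heavy-tailed sample whose extremes come in clusters of unknown size, shape and membership. The weighted sequential test built on the trimmed Hill estimator can then have a type I error close to one, and any weights that restore its level make it blind to moderate outliers. We introduce *overshoot ratio statistics*. In the Pareto setting, their maximum is stochastically bounded by one explicit law, for every cluster distribution and every sample size. Tests based on them attain every detection boundary that is attainable when independence is known. A version based on iterated records needs no weights and recovers the exact number of outliers under any clustering. It matches the optimal boundary to any prescribed number of iterated logarithms. We also find the exact loss of power when the clusters are not independent of each other, and extend the tests to general heavy tails and stationary time series.

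## 1 Introduction

A wide gap below the largest observations is the usual evidence for outliers in a heavy tail. Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the order statistics of a positive sample whose distribution satisfies

$$1-F(x)=\ell(x)x^{-1/\xi},\tag{1.1}$$

with $\xi>0$ and $\ell$ slowly varying. Bhattacharya, Kallitsis and Stoev [5] introduced the *trimmed Hill estimator* and its ratio statistics,

$$\widehat\xi_{k_0,k}=\frac1{k-k_0}\sum_{j=k_0+1}^{k}j\log\frac{X_{(j)}}{X_{(j+1)}},\qquad T_{j-1,k}=\frac{(k-j)\,\widehat\xi_{j,k}}{(k-j+1)\,\widehat\xi_{j-1,k}}.\tag{1.2}$$

For independent Pareto data, the variables $T_{j-1,k}^{\,k-j}$ are independent and uniform. The *weighted sequential test* of [5] examines each of them at its own level, and the largest rejected rank estimates the number of outliers. For fixed $j$ and large $k$, consistency of the estimator makes $T_{j-1,k}^{\,k-j}$ close to

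$$P_j=\big(X_{(j+1)}/X_{(j)}\big)^{j/\xi}.\tag{1.3}$$

The exponent $j$ is the source of the test's power. It expresses that $j$ independent observations have all cleared the gap. If those observations are claims caused by one storm, only one independent event has occurred. This raises a question: *how well can outliers be detected when one does not know which extremes belong together?*

The tests of [5], their extension to all max-domains of attraction [4], and the tests compared in [13] are calibrated for independent data. Extremes of dependent heavy-tailed sequences typically form a Poisson cluster process [2, 6]. When the time order is available and informative, one can try to identify the clusters [7] or test along the time axis [8]. Here only the order statistics are used.

The closest earlier idea known to us is Yellin's maximum gap method in particle physics [14]. It relies on the fact that an unknown background can only shorten the gaps in a Poisson signal. In our setting this observation gives valid tests, but no test that relies on it alone can reach the optimal detection boundary (Theorem 2.8).

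*In this paper*, we show that unknown clustering leaves the detection boundary unchanged. Suppose that the top $m$ observations have been multiplied by $C>1$, with $m$ unknown, and call $m\log C/\xi$ the *strength* of the outliers. For independent Pareto data, strengths $x_m+y$ can be detected uniformly in $m$, for a large constant $y$, exactly when

$$\sum_m e^{-x_m}<\infty.\tag{1.4}$$

We construct tests that keep their level under every cluster distribution (Theorem 2.3) and attain every such boundary (Theorem 2.5). The main idea is to measure only the part of a gap that exceeds a threshold computed from the larger observations. With previous record gaps as thresholds, the test also has near-optimal power when the data really are clustered (Theorem 2.6).

The proofs use the classical structure of exponential records [12] and the second moment method for testing lower bounds [10]. Theorem 2.8 is in the spirit of the results of [11] on monotone adversaries in community detection.

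*The sections are arranged as follows.* Section 2 treats clustered Pareto data with known $\xi$. Section 3 covers time series, general tails and an estimated tail index. The longer proofs are in Section 4.

## 2 Valid and Optimal Testing: The Pareto Regime

Let $Y_1,\dots,Y_n$ be i.i.d. with $\mathbb P(Y_i>x)=(x/\sigma)^{-1/\xi}$ for $x\ge\sigma$. We observe the pooled, unlabelled values

$$Y_iW_{il},\qquad i=1,\dots,n,\quad l=1,\dots,\kappa_i,\qquad 1=W_{i1}\ge W_{i2}\ge\dots\ge W_{i\kappa_i}>0.\tag{2.1}$$

The *shapes* $(W_{il})_{l\le\kappa_i}$ are i.i.d. and independent of the $Y_i$'s, and their law is arbitrary. We call $Y_i$ the *leader* of its cluster and the other members its *followers*. Independent data correspond to $\kappa_i\equiv1$.

The null hypothesis $\mathcal H_0$ consists of all the models (2.1), with $\xi$ known and $\sigma$ unknown. Under the alternative, the top $k_0$ observations are multiplied by a common factor $C>1$. Our tests use the top $k+1$ observations, where $k_0\le k<n$.

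### 2.1 The Weighted Sequential Test under Clustering

The test in [5] is two-sided, so it rejects at any tie. To show that ties are not the real difficulty, we keep only its upper half: reject if $P_j<\alpha_j$ for some $j\le k$.

**Proposition 2.1.** *If each cluster consists of $\kappa$ equal values, this test has type I error*

$$1-\prod_{i\le k/\kappa}\big(1-\alpha_{\kappa i}^{1/\kappa}\big).\tag{2.2}$$

*If it has level $q$ under $\mathcal H_0$, then $\alpha_j\le q^j$ for all $j\le k$, and its power against $m$ outliers in independent data is at most $q+(qC^{1/\xi})^m$.*

*Proof.* By Rényi's representation, the variables $U_i=(Y_{(i+1)}/Y_{(i)})^{i/\xi}$ are independent and uniform. We have $P_{\kappa i}=U_i^\kappa$, and all other $P_j$ equal one. This gives (2.2). Taking $\kappa=j$ shows that $\alpha_j^{1/j}\le q$. Finally, the outliers divide $P_m$ by $C^{m/\xi}$ and leave the other $P_j$ unchanged. ∎

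At nominal level $0.05$ and for large $k$, the weights recommended in [5] give the upper half the levels $\alpha_j=\frac12\big(1-0.95^{\,0.2\times1.2^{-j}}\big)$. Relation (2.2) with $k=\infty$ yields the following values.

| Cluster size $\kappa$ | 1 | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Type I error | 0.025 | 0.305 | 0.593 | 0.851 | 0.969 | 0.999 |

Weights that restore the level $0.05$ cannot detect a factor with $C^{1/\xi}<20$ consistently, however many observations it affects.

### 2.2 The Overshoot Ratio Statistics

Put

$$s_j=\big(X_{(1)}/X_{(j)}\big)^{1/\xi},\qquad \Delta_j=s_{j+1}-s_j .$$

**Definition 2.2.** Let $b_j\ge0$ be thresholds, each a measurable function of $s_1,\dots,s_j$. The *overshoot ratio statistics* are

$$R_j=\frac{M_j}{M_{j-1}},\qquad\text{where } M_0=1,\quad M_j=M_{j-1}+(\Delta_j-b_j)_+ .\tag{2.3}$$

We use two families of thresholds.

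**Weighted thresholds.** Given levels $\alpha_j=e^{-x_j}$, take $b_j=s_j(e^{x_j/j}-1)$. The overshoot at rank $j$ is then positive exactly when $P_j<\alpha_j$. Thus the sequential test proposes gaps, and $R_j$ decides whether to accept them as evidence.

**Record thresholds of order $r$.** Set $\Delta^{(0)}_j=\Delta_j$ and, with an empty maximum equal to zero,

$$\Delta_j^{(l+1)}=\Big(\Delta^{(l)}_j-\max_{i<j}\Delta^{(l)}_i\Big)_+,\qquad b_j=\sum_{l=0}^{r-1}\max_{i<j}\Delta_i^{(l)}.\tag{2.4}$$

The overshoot is then $\Delta_j^{(r)}$. For $r=0$ we have $R_j=(X_{(j)}/X_{(j+1)})^{1/\xi}$. For $r=1$ we have $M_j=1+\max_{i\le j}\Delta_i$.

**Theorem 2.3 (level).** *For every model in $\mathcal H_0$, every choice of thresholds, all $1\le k<n$ and all $a>1$,*

$$\mathbb P\Big(\max_{j\le k}R_j>a\Big)\le 1-\prod_{i=1}^\infty(1-a^{-i}).\tag{2.5}$$

*For independent data and record thresholds of any order, the left side is at least $1/a$ and converges to the right side as $k\to\infty$.*

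See Section 4.2 for the proofs of the theorems in this section. The bound (2.5) leads to the following procedure.

**Algorithm 1 (Overshoot Testing).**

1. Given $q\in(0,1)$, let $a$ solve $\prod_{i\ge1}(1-a^{-i})=1-q$.
2. Compute $R_1,\dots,R_k$ from Relation (2.3).
3. If $\max_jR_j\le a$, return $\widehat k_0=0$.
4. Otherwise reject $\mathcal H_0$, and return the first rank $\widehat k_0$ at which $R_j$ is largest.

**Remark 2.4 (Calibration).** For $q=0.05$ one finds $a\approx20.95$. With record thresholds, the type I error for independent data therefore lies between $0.0477$ and $0.05$ for every $k$. Under clustering it never exceeds $0.05$.

### 2.3 Optimality and Adaptivity

Let $x_1,x_2,\dots$ be positive numbers and let $y\ge0$. Write $\mathbb P_{m,y}$ for the law of an independent Pareto sample with $m$ outliers of strength $x_m+y$.

**Theorem 2.5 (detection boundaries).**

*(i) Let $\varphi$ be any test with level $q$ for independent Pareto data, even with $\sigma$ known. For every nonempty $\mathcal M\subset\{1,\dots,n-1\}$,*

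$$\min_{m\in\mathcal M}\mathbb E_{m,y}\varphi\le q+\frac12\Big(\sum_{m\in\mathcal M}e^{-x_m-y}\Big)^{-1/2}.\tag{2.6}$$

*If the series (1.4) diverges, its worst-case power over $m\le k$ is therefore at most $q+o(1)$ as $k\to\infty$, for every $y$.*

*(ii) If the series converges, Algorithm 1 with weighted thresholds has level $q$ under all of $\mathcal H_0$ and satisfies*

$$\lim_{y\to\infty}\ \inf_{1\le m\le k<n}\mathbb P_{m,y}(\widehat k_0>0)=1.$$

Part (i) is a standard second moment bound. Part (ii) shows that requiring validity under all cluster distributions removes no boundary from the attainable set.

We next allow the contaminated data to be clustered too. Write $\log_l$ for the $l$-fold iterated logarithm.

**Theorem 2.6 (exact recovery).** *Fix $r\ge1$. Let $n$, $k$, $k_0$, $C$ and the shape law depend in any way on an integer $m\to\infty$. Suppose that, with probability tending to one, the top $k_0$ observations belong to at least $m$ different clusters. If*

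$$\frac{m\log C/\xi-\sum_{l=1}^{r-1}\log_l m}{\log_r m}\longrightarrow\infty,\tag{2.7}$$

*then Algorithm 1 with record thresholds of order $r$ satisfies $\mathbb P(\widehat k_0=k_0)\to1$.*

In particular, the test of order two succeeds when $m\log C/\xi\ge(1+\varepsilon)\log m$. More generally, for any $\varepsilon>0$, the test of order $r+1$ succeeds when

$$m\log C/\xi\ \ge\ \log m+\log_2m+\dots+\log_{r-1}m+(1+\varepsilon)\log_rm.$$

At $\varepsilon=0$ the series (1.4) diverges, so no test succeeds uniformly in $m$, even for independent data. The record test thus reaches the boundary of an oracle that identifies the leaders and tests them alone.

**Remark 2.7 (What clustering does cost).** These results hold at a fixed level $q$, and the critical value $a$ is of order $1/q$. Very small levels are necessarily more expensive under clustering. Indeed, let $\varphi(s_1,\dots,s_{k+1})$ have level $q$ under $\mathcal H_0$. The deterministic shape $W_l=s_l^{-\xi}$ produces a given configuration $s$ with probability at least $1/s_{k+1}$. Hence $\varphi(s)\le qs_{k+1}$. No valid $p$-value can be below $1/s_{k+1}$, whereas $P_m$ can be exponentially small in $m$.

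Finally, we ask whether the independence between clusters is needed. Let $\mathcal H_0^+$ consist of all samples formed by $Y_1,\dots,Y_n$ and finitely many further observations not exceeding $\max_iY_i$. These observations may depend on all the leaders in any way.

**Theorem 2.8 (dependent clusters).** *Fix $\lambda>1$ and let $N\to\infty$ with $2N\le k<n$. Let $\mathbb P_m$ be the law of an independent Pareto sample with $m$ outliers of strength $\lambda\log m$. Then*

$$\sup_\varphi\ \min_{N<m\le2N}\mathbb E_m\varphi\longrightarrow1-(1-q)^\lambda,\tag{2.8}$$

*where the supremum is over all tests $\varphi(s_1,\dots,s_{k+1})$ with level $q$ under $\mathcal H_0^+$.*

Under $\mathcal H_0$ the same limit is one, by Theorem 2.6. For $q=0.05$ and $\lambda=2$, the limit in (2.8) is only $0.0975$.

## 3 The General Heavy Tailed Regime

In this section, Algorithm 1 uses record thresholds of a fixed order $r\ge1$, and $\xi$ is replaced by an estimator $\widehat\xi$ in the definition of $s_j$. A natural choice is $\widehat\xi_{k,k'}$ with $k'\gg k$, since outliers among the top $k$ observations do not change it. For the Hill estimator under dependence, see [9].

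### 3.1 Stationary Time Series

Let $(X_t)$ be a positive stationary sequence, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Assume that, for some constants $a_n>0$,

$$\sum_{t=1}^n\delta_{X_t/a_n}\ \Longrightarrow\ \sum_{i\ge1}\sum_{l}\delta_{\Gamma_i^{-\xi}W_{il}}\tag{3.1}$$

in the vague topology on $(0,\infty]$. The shapes are as in (2.1), independent of the $\Gamma_i$'s, and may now be infinite. This is the usual limit for regularly varying time series; see [2, 6] for sufficient conditions.

**Theorem 3.1.** *If Relation (3.1) holds and $\widehat\xi\to\xi$ in probability, then for every fixed $k$,*

$$\limsup_{n\to\infty}\mathbb P(\widehat k_0>0)\le q.\tag{3.2}$$

No second order condition is needed, and neither the extremal index nor the cluster distribution has to be estimated.

### 3.2 A Growing Number of Order Statistics

Now let the sample consist of $n$ i.i.d. finite clusters, whose law may depend on $n$. The shape of a cluster may depend on its leader. Let $F$ be the distribution of a leader. Assume that $Q(t)=F^{\leftarrow}(1-1/t)$ is continuously differentiable for $t\ge n/(2k)$, and put

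$$\eta=\sup_{t\ge n/(2k)}\Big|\frac{tQ'(t)}{Q(t)}-\xi\Big|.$$

**Theorem 3.2.** *Suppose that $k\to\infty$, $k/n\to0$ and*

$$\big(\eta+|\widehat\xi-\xi|\big)(\log k)^2\stackrel{\mathbb P}{\longrightarrow}0.\tag{3.3}$$

*Without outliers, Relation (3.2) holds. With outliers as in Theorem 2.6, $\mathbb P(\widehat k_0>0)\to1$.*

**Corollary 3.3.** *Let $(X_t)$ be stationary and geometrically $\beta$-mixing. Suppose that the maximum of $p$ consecutive terms has distribution function $\exp(-\theta_px^{-1/\xi})$, with $\inf_p\theta_p/p>0$. The conclusions of Theorem 3.2 hold for $X_1,\dots,X_n$ if $k\to\infty$, $k\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$, and $(\widehat\xi-\xi)(\log k)^2\to0$ in probability. Here the clusters are blocks of length $\lfloor\sqrt n\rfloor$, separated by $\lceil(\log n)^2\rceil$ terms.*

This covers geometrically $\beta$-mixing max-stable sequences with Fréchet margins and positive extremal index. The proofs for this section are in Section 4.3.

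## 4 Appendix

### 4.1 Auxiliary Lemmas

Call a nonnegative sequence $(d_j)_{j\ge1}$ *censored exponential* for a filtration $(\mathcal G_j)_{j\ge0}$ if it is adapted and there are $\mathcal G_{j-1}$-measurable variables $\zeta_j\in[0,\infty]$ such that

$$\mathbb P(d_j>x\mid\mathcal G_{j-1})=e^{-x}\mathbf 1\{x<\zeta_j\},\qquad x\ge0.$$

Given the past, $d_j$ is thus distributed as the minimum of $\zeta_j$ and a standard exponential variable.

**Lemma 4.1.** *Mark each point $\Gamma_i$ of a unit rate Poisson process, independently, with finitely many followers in $[\Gamma_i,\infty)$. The law of the mark may depend on $\Gamma_i$. Let $u_1\le u_2\le\cdots$ list all points and followers with multiplicity. Then $d_j=u_{j+1}-u_j$ is censored exponential, and $\Gamma_1=u_1$ is $\mathcal G_0$-measurable.*

*Proof.* Let $\mathcal F_u$ be generated by the points $\Gamma_i\le u$ together with their entire marks. No follower precedes its leader, so each $u_j$ is a stopping time. Put $\mathcal G_{j-1}=\mathcal F_{u_j}$.

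Consider the clusters begun by time $u_j$. Their $j$ smallest members are $u_1,\dots,u_j$. Let $u_j+\zeta_j$ be the next one, with $\zeta_j=\infty$ if there is none. Then $d_j$ is the minimum of $\zeta_j$ and the waiting time from $u_j$ to the next leader. By the strong Markov property, this waiting time is standard exponential and independent of $\mathcal G_{j-1}$. ∎

**Lemma 4.2.** *Let $(d_j)$ be censored exponential, and let $\beta_j\in[0,\infty]$ be $\mathcal G_{j-1}$-measurable. Then $\big((d_j-\beta_j)_+\big)$ is censored exponential for a filtration with $\mathcal G_j'\supset\mathcal G_j$.*

*Proof.* Let $\mathcal G'_{j-1}$ be generated by $\mathcal G_{j-1}$ and the event $B_j=\{d_j>\beta_j\}$. Then $\mathcal G_{j-1}\subset\mathcal G'_{j-1}\subset\mathcal G_j$, so this is a filtration to which the new sequence is adapted. On $B_j$,

$$\mathbb P(d_j-\beta_j>x\mid\mathcal G'_{j-1})=e^{-x}\mathbf 1\{x<\zeta_j-\beta_j\}.$$

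Off $B_j$ this probability is zero. Take $\zeta_j'=\zeta_j-\beta_j$ on $B_j$ and $\zeta'_j=0$ otherwise. ∎

**Lemma 4.3.** *Let $(d_j)$ be censored exponential, let $S_j=d_1+\dots+d_j$, and let $Z$ be a $\mathcal G_0$-measurable random variable. One can realize $(Z,(d_j))$ together with a unit rate Poisson process $\Pi$ on $(0,\infty)$, independent of $Z$, that has no point in any open interval $(S_{j-1},S_j)$. Moreover, for $t\ge1$ and $z\ge0$,*

$$\mathbb P\big(d_j>\log t+S_{j-1}/t+z\ \text{ for some }j\big)\le2e^{-z}.\tag{4.1}$$

*Proof.* Start with independent $Z$ and $\Pi$. At step $j$, use fresh randomness to draw $\zeta_j$ from its conditional law given $Z$ and $(\zeta_i,d_i)_{i<j}$. Let $d_j$ be the minimum of $\zeta_j$ and the distance from $S_{j-1}$ to the first point of $\Pi$ strictly to its right.

The time $S_{j-1}$ is a stopping time, so this distance is standard exponential and independent of $Z$, $(\zeta_i)_{i\le j}$ and $(d_i)_{i<j}$. The sequence therefore has the correct law, and the intervals are empty by construction.

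On the event in (4.1), some $x\in\Pi\cup\{0\}$ is followed by a gap of $\Pi$ longer than $\log t+x/t+z$. The expected number of such $x$ is

$$\frac{e^{-z}}t\Big(1+\int_0^\infty e^{-x/t}\,dx\Big)\le2e^{-z}.\qquad∎$$

### 4.2 Proofs for Section 2

Represent the ordered leaders as $Y_{(i)}=\sigma(\Gamma_i/\Gamma_{n+1})^{-\xi}$. The shapes, relabelled in this order, remain i.i.d. and independent of the $\Gamma_i$'s. Apply Lemma 4.1 to the points $\Gamma_iW_{il}^{-1/\xi}$, $i\ge1$. Clusters with $i>n$ do not affect the first $n$ points. Hence, without outliers,

$$s_j=u_j/\Gamma_1\quad(j\le k+1),\qquad\Delta_j=d_j/\Gamma_1\quad(j\le k).\tag{4.2}$$

**Proof of Theorem 2.3.** The variable $\Gamma_1b_j$ is $\mathcal G_{j-1}$-measurable. By Lemma 4.2, $e_j=(d_j-\Gamma_1b_j)_+$ is censored exponential, where we set $e_j=0$ for $j>k$. With $S_j=e_1+\dots+e_j$, we have

$$R_j=\frac{\Gamma_1+S_j}{\Gamma_1+S_{j-1}}.$$

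Apply Lemma 4.3 with $Z=\Gamma_1$, and let $0=\pi_0<\pi_1<\cdots$ list $\Pi\cup\{0\}$. Each interval $[S_{j-1},S_j]$ lies in some $[\pi_{i-1},\pi_i]$. Therefore

$$\max_jR_j\le\sup_{i\ge1}\frac{\Gamma_1+\pi_i}{\Gamma_1+\pi_{i-1}}\stackrel d=\sup_{i\ge1}\frac{\Gamma_{i+1}}{\Gamma_i}.\tag{4.3}$$

The ratios on the right are independent, and $\mathbb P(\Gamma_{i+1}/\Gamma_i>a)=a^{-i}$. This proves (2.5).

For independent data and record thresholds, $R_1=\Gamma_2/\Gamma_1$, which gives the lower bound $1/a$. In this case the $d_j$ are i.i.d. standard exponential and independent of $\Gamma_1$. The increments of the records of such a sequence are again i.i.d. standard exponential [12], and inserting zeros does not change them. By induction on $r$, the nonzero terms of the infinite sequence $(\Gamma_1\Delta_j^{(r)})$ are i.i.d. standard exponential and independent of $\Gamma_1$. Thus $\max_{j\le k}R_j$ increases to a variable with the law of the right side of (4.3). ∎

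**Proof of Theorem 2.5.** (i) Put $X_{(n+1)}=\sigma$. Without outliers, the variables $V_j=j\log(X_{(j)}/X_{(j+1)})/\xi$, $j\le n$, are i.i.d. standard exponential. The outliers add $x_m+y$ to $V_m$ and change nothing else. By lack of memory, $\mathbb P_{m,y}$ is the null law conditioned on $B_m=\{V_m>x_m+y\}$.

Let $K=\sum_{m\in\mathcal M}\mathbf 1_{B_m}$ and $\mu=\mathbb EK$. The mixture of the $\mathbb P_{m,y}$ with weights $\mathbb P(B_m)/\mu$ has density $K/\mu$. The events $B_m$ are independent, so $\operatorname{Var}K\le\mu$. The total variation distance between the mixture and the null law is therefore $\frac12\mathbb E|K/\mu-1|\le\frac12\mu^{-1/2}$. This gives (2.6).

(ii) Without outliers, $\Gamma_1(\Delta_j-b_j)_+$ equals $e_j=(\Gamma_{j+1}-e^{x_j/j}\Gamma_j)_+$, which is positive with probability $e^{-x_j}$. By the Borel–Cantelli lemma, $L=\Gamma_1+\sum_{j\ge1}e_j$ is finite almost surely.

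The outliers leave $e_1,\dots,e_{m-1}$ unchanged and replace $e_m$ by

$$e^{(x_m+y)/m}\Gamma_{m+1}-e^{x_m/m}\Gamma_m\ \ge\ y\,\Gamma_m/m.$$

Hence $R_m\ge1+yL^{-1}\inf_j(\Gamma_j/j)$. The coefficient of $y$ is positive almost surely and does not depend on $m$, $k$ or $n$. ∎

**Proof of Theorem 2.6.** Put $A=C^{1/\xi}$, $t_0=m$, $t_l=\log_lm$ and $v=\max(u_{k_0}/m,1)$. Take $m$ large enough that $t_r\ge1$.

The outliers leave $s_j$ unchanged for $j\le k_0$ and multiply it by $A$ for $j>k_0$. In Relation (4.2), they therefore leave $d_j$ unchanged for $j<k_0$, multiply it by $A$ for $j>k_0$, and replace $d_{k_0}$ by

$$\widetilde d=Au_{k_0+1}-u_{k_0}\ge(A-1)u_{k_0}.$$

We show that $R_{k_0}\to\infty$ in probability, while the other ratios remain bounded in probability.

*Step 1: the threshold at rank $k_0$.* Let $d^{(l)}$ be obtained from the uncontaminated sequence $d$ by $l$ applications of the map in (2.4). By Lemma 4.2, each $d^{(l)}$ is censored exponential. Put $S^{(l)}=\sum_{j<k_0}d^{(l)}_j$. The increments of a running maximum sum to that maximum, so $S^{(l+1)}=\max_{j<k_0}d_j^{(l)}$. Relation (4.1) with $t=t_l$ now gives

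$$S^{(l+1)}\le t_{l+1}+S^{(l)}/t_l+O_{\mathbb P}(1).$$

Since $S^{(0)}\le mv$, induction yields

$$S^{(l)}\le t_l+v+O_{\mathbb P}(1),\qquad l=1,\dots,r.\tag{4.4}$$

*Step 2: the ratio at rank $k_0$.* Let $\epsilon=m^{-1/3}$. With probability tending to one, $u_{k_0}\ge\Gamma_m\ge(1-\epsilon)m$, and hence $\widetilde d\ge(1-\epsilon)m(A-1)v$.

Put $y=m(A-1)-\sum_{l=1}^{r-1}t_l$. Since $A-1\ge\log A$, Relation (2.7) gives $y/t_r\to\infty$. Using (4.4), $v\ge1$ and $\epsilon\log m\to0$, we obtain

$$h:=\Big(\widetilde d-\sum_{l=1}^rS^{(l)}\Big)_+\ \ge\ (1-\epsilon)vy-t_r-rv-O_{\mathbb P}(1)\ \ge\ \frac{vy}2$$

with probability tending to one. Consequently,

$$R_{k_0}=1+\frac h{\Gamma_1+S^{(r)}}\ \ge\ \frac{y}{2\,(t_r+O_{\mathbb P}(1))}\stackrel{\mathbb P}{\longrightarrow}\infty.$$

We also have $y/A\to\infty$. This is clear when $A\le2$, and for $A>2$ we have $y/A\ge m/2-r\log m$. Thus $h\ge A$ with probability tending to one.

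*Step 3: the other ranks.* The ratios with $j<k_0$ are unchanged, so their maximum is $O_{\mathbb P}(1)$ by Theorem 2.3.

For $j>k_0$, let $b_j$ be the threshold computed from the contaminated data. It is still $\mathcal G_{j-1}$-measurable. Put $e_j=(d_j-\Gamma_1b_j/A)_+$ for $j>k_0$ and $e_j=0$ otherwise. This sequence is censored exponential by Lemma 4.2. On the event $\{h\ge A\}$,

$$R_j\le1+\frac{Ae_j}{h+A\sum_{i<j}e_i}\le1+\frac{e_j}{1+\sum_{i<j}e_i},\qquad j>k_0.$$

By (4.1) with $t=1$, the maximum of the right side is $O_{\mathbb P}(1)$. ∎

**Proof of Theorem 2.8.** Under $\mathbb P_m$ we have $C^{1/\xi}=A_m:=m^{\lambda/m}$.

*Attainability.* Under $\mathcal H_0^+$, each gap lies within a gap between leaders, so

$$\max_{j\le2N}\Delta_j\le\max_{i\le2N}(\Gamma_{i+1}-\Gamma_i)/\Gamma_1=(1+o_{\mathbb P}(1))\log N/\Gamma_1.$$

Reject when the left side exceeds the $(1-q)$-quantile of the middle term. This test has level $q$, and the quantile is asymptotic to $\log N/|\log(1-q)|$. Under $\mathbb P_m$, uniformly in $N<m\le2N$,

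$$\Delta_m\ge(A_m-1)\Gamma_m/\Gamma_1=(\lambda+o_{\mathbb P}(1))\log N/\Gamma_1.$$

The power is therefore at least $\mathbb P(\Gamma_1<\lambda|\log(1-q)|)-o(1)=1-(1-q)^\lambda-o(1)$.

*Upper bound, Step 1: thinning the alternative.* Fix $\lambda<\lambda_1<\lambda_2$, and let $m$ be uniform on $\{N+1,\dots,2N\}$. Condition on $\Gamma_1=\gamma$, and let $\psi(\gamma)$ be the conditional rejection probability of $\varphi$ under the resulting mixture.

The points $\gamma s_j$ can be generated as follows. Take independent Poisson processes $\Pi$ and $\Xi$ on $(\gamma,\infty)$, with rates $1/\lambda_2$ and $1-1/\lambda_2$. Let $\tau$ be the $(m-1)$th point of $\Pi\cup\Xi$, and let $H=(\tau,A_m\tau]$. Keep $\gamma$ and the points up to $\tau$, and leave $H$ empty. Beyond $H$, use $\Pi$ together with an independent Poisson process of rate $1/A_m-1/\lambda_2$, which is positive for large $N$. This configuration contains $\Pi\setminus H$.

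*Step 2: the hole is invisible in $\Pi$.* We claim that, for fixed $\gamma$, the laws of $\Pi\setminus H$ and $\Pi$ are at total variation distance $o(1)$. Since $|H|/\log N\to\lambda$ in probability, we may truncate $H$ on the right to have length at most $\lambda_1\log N$.

Given $(\Xi,m)$, the time $\tau$ is a stopping time for $\Pi$, and $H$ is known at that time. The conditional law of $\Pi\setminus H$ thus has density

$$Z=e^{|H|/\lambda_2}\,\mathbf 1\{\Pi\cap H=\emptyset\}$$

with respect to the law of $\Pi$, and $Z$ has mean one given the history up to $\tau$. Define $\tau',H',Z'$ from the same $\Pi$ and an independent copy $(\Xi',m')$. The second moment of the unconditional density is $\mathbb E ZZ'$.

On the event $\{\sup H\le\tau'\}$, condition first at $\tau'$ and then at $\tau$. This event contributes at most

$$\mathbb E\big[Z\mathbf 1\{\tau<\tau'\}\big]=\mathbb P(\tau<\tau')\le\tfrac12.$$

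On the event $\{\tau\le\tau'<\sup H\}$, use $Z'\le N^{\lambda_1/\lambda_2}$. When $Z>0$, the closure $\overline H$ contains at most one point of $\Pi$. At most $1+\#(\Xi'\cap\overline H)$ values of $m'$ then put $\tau'$ in $\overline H$. Averaging over $(\Xi',m')$, this event contributes at most $N^{\lambda_1/\lambda_2}(1+\lambda_1\log N)/N$.

The remaining cases are symmetric, so

$$\mathbb EZZ'\le1+2(1+\lambda_1\log N)N^{\lambda_1/\lambda_2-1}\longrightarrow1.$$

This proves the claim.

*Step 3: a null model that imitates the alternative.* Under the null, given $\Gamma_1=\gamma/\lambda_2$, the ratios $\Gamma_i/\Gamma_1$, $i\ge2$, form a Poisson process of rate $\gamma/\lambda_2$ on $(1,\infty)$. This is the law of $\Pi/\gamma$. By Step 2, they can be coupled to equal $(\Pi\setminus H)/\gamma$ with probability $1-o(1)$.

When the coupling succeeds, add as followers the other points among the first $k+1$ points of the alternative configuration. Otherwise add none. Since $n>k$, success reproduces $(s_1,\dots,s_{k+1})$ exactly. The resulting model belongs to $\mathcal H_0^+$, so dominated convergence gives

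$$\mathbb E\psi(\lambda_2\Gamma_1)\le q+o(1).$$

The average power of $\varphi$ is $\mathbb E\psi(\Gamma_1)$. The likelihood ratio of $\Gamma_1$ to $\lambda_2\Gamma_1$ is decreasing. By the Neyman–Pearson lemma, the best $\psi$ is the indicator of an interval $(0,c)$, and so

$$\mathbb E\psi(\Gamma_1)\le1-(1-q)^{\lambda_2}+o(1).$$

The error terms do not depend on $\varphi$. Let $\lambda_2\downarrow\lambda$. ∎

### 4.3 Proofs for Section 3

**Proof of Theorem 3.1.** By (3.1), the top $k+1$ normalized observations converge jointly to the top $k+1$ points of the limit. These involve only the first $k+1$ members of the first $k+1$ clusters. Their ratios therefore have the same law as in a model (2.1).

The statistic $\max_{j\le k}R_j$ is a continuous function of the order statistics and $\widehat\xi$. By the portmanteau theorem and Theorem 2.3, the left side of (3.2) is at most $1-\prod_i(1-c^{-i})$ for every $c\in(1,a)$. Let $c\uparrow a$. ∎

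**Proof of Theorem 3.2.** For large $n$ we have $\eta<\xi$, so $Q$ is strictly increasing on $[n/(2k),\infty)$. Apply the map $x\mapsto n(1-F(x))$ to all uncontaminated observations.

The leaders sent into $(0,2k)$ are uniform there, and their number is binomial with parameters $n$ and $2k/n$. This number is within total variation distance $2k/n$ of a Poisson variable with mean $2k$ [1]. Since $\mathbb P(\Gamma_{k+1}<2k)\to1$, we may assume that the images $u_1,\dots,u_{k+1}$ of the top observations are as in Lemma 4.1, with $X_{(j)}=Q(n/u_j)$. The proof of (2.5) and Steps 1–2 of the proof of Theorem 2.6 use only that lemma. They therefore apply to the statistics $R_j$ built from $u_j/\Gamma_1$.

Use hats for the quantities computed from the data and $\widehat\xi$. By (3.3),

$$\frac1{\widehat\xi}\log\frac{X_{(j)}}{X_{(j+1)}}=(1+\epsilon_j)\log\frac{u_{j+1}}{u_j},\qquad\max_{j\le k}|\epsilon_j|=o_{\mathbb P}\big((\log k)^{-2}\big).$$

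Comparison with the leaders shows that $\log(u_{k+1}/u_1)$ and $\max_{j\le k}d_j$ are $O_{\mathbb P}(\log k)$, and that $\max_ju_{j+1}/u_j=O_{\mathbb P}(1)$. Thus, uniformly in $j\le k$,

$$\Gamma_1\widehat s_j=u_j\big(1+o_{\mathbb P}(1/\log k)\big),\qquad\Gamma_1\widehat\Delta_j=d_j\big(1+o_{\mathbb P}(1/\log k)\big)=d_j+o_{\mathbb P}(1).\tag{4.5}$$

The map in (2.4) is 2-Lipschitz in the supremum norm, and $M_j=1+\max_{i\le j}\Delta_i^{(r-1)}$. It follows that $\max_j|\widehat R_j/R_j-1|\to0$ in probability. Relation (3.2) follows from (2.5) and the continuity of its right side in $a$.

With outliers, Relation (4.5) changes each of $S^{(1)},\dots,S^{(r)}$ by $o_{\mathbb P}(1)$. The spacing at rank $k_0$, multiplied by $\Gamma_1$, is at least

$$(C^{1/\widehat\xi}-1)\Gamma_1\widehat s_{k_0}\ge\big(1-o_{\mathbb P}(1/\log k)\big)\,u_{k_0}\log A.$$

Since $m\le k$, the bound on $R_{k_0}$ in Step 2 of the proof of Theorem 2.6 applies with $m\log A$ in place of $m(A-1)$ and $\epsilon=o_{\mathbb P}(1/\log m)$. Hence $\widehat R_{k_0}\to\infty$ in probability. ∎

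**Proof of Corollary 3.3.** There are $N\sim\sqrt n$ blocks. Their joint law is within total variation distance $N\beta(\lceil(\log n)^2\rceil)\to0$ of that of independent blocks, by Berbee's coupling [3]. The block maxima are Fréchet, so $tQ'(t)/Q(t)=\xi+O(1/t)$ and $\eta=O(k/N)$. Thus (3.3) holds.

There are $O(\sqrt n(\log n)^2)$ observations outside the blocks, and each exceeds $Q(N/(2k))$ with probability $O(k/n)$. With probability tending to one, none of them does, while at least $k+1$ block maxima do. The top $k+1$ observations then lie in the blocks, and Theorem 3.2 applies. ∎
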